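# A Short Proof of the Euler-Lagrange and Maximum Conditions for Bounded Lipschitzian Evolution Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous Bolza problems for Lipschitzian differential inclusions with closed, bounded, possibly nonconvex velocity sets. The costs and the finitely many endpoint constraints are Lipschitzian, and the state space and its dual are Asplund. We give a short proof of the extended Euler-Lagrange, Weierstrass-Pontryagin, and transversality conditions for every intermediate local minimizer. A single approximate multiplier rule treats the cost, the constraints, and the dynamics together, and a single passage to the limit completes the proof. No discretization, relaxation, exact penalization, or previously known optimality condition for a dynamic problem is used. The result implies both main theorems of Mordukhovich's *Variational Analysis of Evolution Inclusions*. We also show that the hypotheses of the second of those theorems force the state space to be finite-dimensional.

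**Key words.** differential inclusions, Asplund spaces, necessary optimality conditions, Ekeland's variational principle, decoupling

**AMS subject classification.** 49K21, 49K27, 49J52, 49J53

## 1 Introduction

Let $X$ be a Banach space, let $x_0\in X$, and let $T:=[a,b]$ with $a<b$. We study the following *Bolza problem* $(P)$:

$$\text{minimize}\quad J[x]:=\varphi_0(x(b))+\int_a^b\vartheta(x(t),\dot x(t))\,dt \tag{1.1}$$

over the solutions of the differential inclusion

$$\dot x(t)\in F(x(t))\ \text{ a.e. } t\in T,\qquad x(a)=x_0, \tag{1.2}$$

that satisfy the endpoint constraints

$$\varphi_i(x(b))\le0,\quad i=1,\dots,m,\qquad \varphi_i(x(b))=0,\quad i=m+1,\dots,m+r. \tag{1.3}$$

For $X=\mathbb R^n$ and nonconvex velocity sets, the extended Euler-Lagrange inclusion was obtained by Mordukhovich [15] through discrete approximations. Proofs that also give the maximum condition are due to Ioffe [10], building on Ioffe and Rockafellar [13], and to Vinter and Zheng [20]. Later treatments include [19, 4, 11]. These proofs have two stages. One first derives necessary conditions for a Bolza problem with a finite integrand. One then reduces the inclusion to a sequence of such problems, by Ekeland's principle and penalization, and takes a further limit. This reduction strategy is discussed in [12].

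In infinite dimensions, continuing [17, Chapter 6], Mordukhovich [18] gave two main theorems for $(P)$. Theorem 6.1 of [18] provides the Euler-Lagrange and transversality inclusions for *relaxed* intermediate local minimizers when $X$ and $X^*$ are Asplund. Its proof approximates trajectories by Euler polygons, establishes the convergence of discrete minimizers, derives discrete optimality conditions, and passes to the limit. Theorem 7.1 of [18] removes relaxation and adds the maximum condition when $\vartheta=0$, under further assumptions that include *sequential normal compactness* (SNC) of $F$. Its proof uses the first theorem, exact penalization, a Bogolyubov-type theorem, and a second limit, and it refers to a separate argument in [19] for the maximum condition.

We prove one statement, Theorem 5.1, that implies both theorems. The idea is to work with all pairs of functions $(y,v)$ such that $v(t)\in F(y(t))$, and to regard

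$$y(t)-x_0-\int_a^t v(\tau)\,d\tau=0$$

as one more equality constraint, with values in $L^2(T;X)$. Its approximate multiplier is $-\dot p$, where $p$ is the adjoint arc, and we normalize it *jointly* with the other multipliers. The Lagrangian can then be minimized over the graph of $F$ separately at each time. This one pointwise minimum yields the Euler-Lagrange inclusion, the maximum condition, and the estimate that makes the limiting multipliers nontrivial.

Compared with the two-stage proofs, this removes the auxiliary theorem on Bolza problems, the reduction to it, and one of the two limits. We need no existence, approximation, or relaxation theorem for trajectories, no measurable selection theorem, and no subdifferential formula for the distance to the graph of $F$. On the other hand, the finite-dimensional works above also cover time-dependent and unbounded data, which we do not treat.

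The individual ingredients have precedents. Minimizing the distance to an unattainable point goes back to Clarke [2] and to Mordukhovich's metric approximations [14]. Quadratic penalization of the dynamics appears in Balakrishnan [1]. Separating the state from the integral of the velocity is Clarke's decoupling [3]; see also [13, 20, 4]. Lemma 4.1 is a variant of the dual criteria for openness in [16, Chapter 4]. Our Gronwall argument for nontriviality has a discrete counterpart in the proof of [18, Theorem 5.1]. The contribution here is to apply these devices to the whole constrained problem at once.

Section 2 states the assumptions, and Section 3 lists the general tools. Section 4 derives approximate optimality conditions, and Section 5 passes to the limit. Section 6 deduces the two theorems of [18] in their original form.

We write $\mathbb B$ for a closed unit ball, $\|\cdot\|_q$ for the norm of a Bochner space $L^q$, and $|\cdot|$ for the Euclidean norm. The space $X\times X$ carries the sum norm. The symbol $\operatorname{clco}$ denotes the *norm*-closed convex hull, and $\delta(\cdot;\Omega)$ equals $0$ on $\Omega$ and $\infty$ elsewhere.

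## 2 The Bolza Problem and Standing Assumptions

For $v\in L^1(T;X)$ put $x_v(t):=x_0+\int_a^t v(\tau)\,d\tau$. A *solution* of (1.2) is an arc $x_v$ with $v(t)\in F(x_v(t))$ a.e. It is *feasible* if it satisfies (1.3) and has finite cost.

**Definition 2.1 (intermediate local minimizers [15, 18]).** *A feasible arc $\bar x$ is an intermediate local minimizer for $(P)$ if there are $q\in[1,\infty)$, $\epsilon>0$, and $\alpha\ge0$ such that $J[\bar x]\le J[x]$ for every feasible $x$ with $\|x-\bar x\|_\infty<\epsilon$ and $\alpha\|\dot x-\dot{\bar x}\|_q^q<\epsilon$.*

Our assumptions are those of [18], except that the velocity sets need not be compact.

**(H1)** There are an open set $U\supset\bar x(T)$ and constants $\ell_F,\gamma>0$ such that, for all $x,u\in U$, the set $F(x)$ is nonempty and closed and
$$F(x)\subset\gamma\mathbb B,\qquad F(x)\subset F(u)+\ell_F\|x-u\|\mathbb B.$$

**(H2)** The function $\vartheta$ is Lipschitzian on $U\times\gamma\mathbb B$.

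**(H3)** The functions $\varphi_0,\dots,\varphi_{m+r}$ are Lipschitzian around $\bar x(b)$.

In the proofs we may suppose that *$U=X$ and that $F$, $\vartheta$, and all $\varphi_i$ are globally Lipschitzian with a common constant $\ell$*. To arrange this, choose a Lipschitzian $\chi\colon X\to[0,1]$ that equals $1$ near the compact set $\bar x(T)$ and vanishes off $U$. Replace $F(x)$ by $\chi(x)F(x)$ on $U$ and by $\{0\}$ off $U$. The new mapping satisfies (H1) on $X$ with constant $\ell_F+\gamma\operatorname{Lip}\chi$, and so its graph $\operatorname{gph}F$ is closed. Replace $\vartheta$ and $\varphi_i$ by Lipschitzian extensions from the sets in (H2) and (H3). These changes affect neither the problem for arcs uniformly close to $\bar x$ nor the conclusions of Theorem 5.1.

Solutions of (1.2) satisfy $\|x-\bar x\|_\infty\le\|\dot x-\dot{\bar x}\|_1$ and $\|\dot x-\dot{\bar x}\|_q^q\le(2\gamma)^{q-1}\|\dot x-\dot{\bar x}\|_1$. Hence for an intermediate local minimizer there is $\kappa>0$ such that

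$$J[\bar x]\le J[x]\quad\text{for all feasible }x\text{ with }\|\dot x-\dot{\bar x}\|_1\le\kappa. \tag{2.1}$$

## 3 Generalized Differentiation and Asplund Spaces

A Banach space $E$ is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces and finite products of Asplund spaces are Asplund.

Let $f\colon E\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.) and finite at $x$. For $\varepsilon\ge0$ put

$$\widehat\partial_\varepsilon f(x):=\Big\{x^*\in E^*\ \Big|\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\},\qquad \widehat\partial f:=\widehat\partial_0f.$$

The *limiting subdifferential* $\partial f(x)$ consists of the weak\* limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. The *normal cones* $\widehat N(x;\Omega)$ and $N(x;\Omega)$ are the corresponding subdifferentials of $\delta(\cdot;\Omega)$. The *coderivative* of $F$ is

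$$D^*F(x,v)(v^*):=\{u\in X^*\mid(u,-v^*)\in N((x,v);\operatorname{gph}F)\}.$$

The proof of Theorem 5.1 uses the following published facts, none of which concerns dynamic optimization.

**(F1)** *Ekeland's principle* [6]. Let $f$ be real-valued, l.s.c., and bounded below on a complete metric space. For every point $w_0$ and every $\eta>0$ there is a point $w_1$ that minimizes $f+\eta d(\cdot,w_1)$ and satisfies $f(w_1)+\eta d(w_1,w_0)\le f(w_0)$.

**(F2)** *Fuzzy sum rule* ([7], [16, Theorem 2.33]). Let $E$ be Asplund, let $f_1$ be Lipschitzian around $x$, and let $f_2$ be l.s.c. and finite at $x$. If $x$ locally minimizes $f_1+f_2$, then for each $\eta>0$ there are $x_j\in x+\eta\mathbb B$ and $x_j^*\in\widehat\partial f_j(x_j)$, $j=1,2$, with $|f_j(x_j)-f_j(x)|\le\eta$ and $\|x_1^*+x_2^*\|\le\eta$.

**(F3)** *Limiting calculus* [16, Corollary 2.25, Theorems 2.33 and 2.34]. In an Asplund space, $\partial f(x)$ is unchanged if its definition allows $x_k^*\in\widehat\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\to0$. If $f_1$ is Lipschitzian around $x$, and $f_2$ is l.s.c. around $x$ and finite there, then $\partial f_1(x)\ne\emptyset$ and $\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$.

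**(F4)** *Duality* ([5, Section IV.1], [16, Section 2.2]; see also [8, Section 8]). If $X$ is Asplund, then $L^2(T;X)$ is Asplund and its dual is $L^2(T;X^*)$. Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.

**(F5)** *Haydon's theorem* [9]. If $X$ contains no isomorphic copy of $\ell_1$, in particular if $X$ is Asplund, then every weak\* compact convex subset of $X^*$ is the norm-closed convex hull of its extreme points. By Milman's theorem, the weak\* closed convex hull of a weak\* compact set $C\subset X^*$ then equals $\operatorname{clco}C$.

For reflexive $X$ the last equality is just Mazur's theorem. We use (F5) only in the following version of a familiar closure lemma.

**Lemma 3.1 (pointwise location of weak\* limits).** *Let $X$ and $X^*$ be Asplund. Suppose that $u_k\to u$ weak\* in $L^2(T;X^*)$ and that $\|u_k(t)\|\le\mu(t)$ a.e. for an integrable function $\mu$. Let $C(t)$ be the set of weak\* limits of subsequences of $\{u_k(t)\}$. Then $u(t)\in\operatorname{clco}C(t)$ a.e. If $\dim X<\infty$, the closure can be omitted.*

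**Proof.** Off a null set, all these functions take values in one separable subspace $Y\subset X^*$. Since $Y^*$ is separable, there is a sequence $\{h_j\}$ dense in $X$ for the seminorm $|h|_Y:=\sup\{\langle y^*,h\rangle\mid y^*\in Y,\ \|y^*\|\le1\}$. Fatou's lemma, applied on arbitrary measurable subsets of $T$, shows that for a.e. $t$

$$\langle u(t),h\rangle\le\limsup_{k\to\infty}\langle u_k(t),h\rangle \tag{3.1}$$

for all $h=h_j$. By density, (3.1) then holds for all $h\in X$.

Fix such a $t$, and let $C$ be the weak\* compact set of weak\* cluster points of $\{u_k(t)\}$. The right side of (3.1) equals $\max_{x^*\in C}\langle x^*,h\rangle$. Separation and (F5) therefore give $u(t)\in\operatorname{clco}C$.

For $x^*\in C$, choose a subsequence of $\{u_k(t)\}$ that converges to $x^*$ at every $h_j$. The bound $|\langle u_k(t),h\rangle|\le\mu(t)|h|_Y$ passes to $x^*$, so this subsequence converges to $x^*$ at every $h\in X$. Thus $C=C(t)$. In finite dimensions the convex hull of the compact set $C$ is closed. $\triangle$

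## 4 Approximate Optimality Conditions

We begin with a multiplier rule on a metric space. It does not require the image of the mapping to be closed, and for this reason no relaxation will be needed.

**Lemma 4.1 (approximate multiplier rule).** *Let $(\mathcal W,d)$ be a complete metric space, let $E$ be Asplund, and let $G\colon\mathcal W\to E$ be continuous for the weak topology of $E$. Suppose that $G(\bar w)=0$ and $0\notin\operatorname{int}G(\mathcal W)$. Then for every $\varepsilon\in(0,1)$ there are $\hat w\in\mathcal W$, $e\in E$, $e^*\in E^*$, and $c>0$ such that*

$$d(\hat w,\bar w)\le\varepsilon,\qquad\|G(\hat w)\|\le\varepsilon,\qquad c\|G(\hat w)-e\|\le\varepsilon,\qquad\tfrac12\le\|e^*\|\le2, \tag{4.1}$$

*and $\hat w$ minimizes over $\mathcal W$ the function*

$$\langle e^*,G(w)\rangle+c\|G(w)-e\|^2+\varepsilon d(w,\hat w). \tag{4.2}$$

**Proof.** Put $\eta:=\varepsilon/3$ and choose $h\notin G(\mathcal W)$ with $\|h\|\le\eta^2$. Apply (F1) at $\bar w$ to the l.s.c. function $\|G(\cdot)-h\|$. We obtain $w_1$ and $e_1:=G(w_1)$ such that $d(w_1,\bar w)\le\eta$, $\|e_1\|\le2\eta^2$, and

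$$\|G(w)-h\|+\eta d(w,w_1)\ge\|e_1-h\|>0\quad\text{for all }w\in\mathcal W. \tag{4.3}$$

If $E$ is a Hilbert space, we are already done. Take $\hat w=w_1$, $e=e_1$, $e^*=(e_1-h)/\|e_1-h\|$, and $c=1/(2\|e_1-h\|)$, and use
$$\|e_1-h+\xi\|\le\|e_1-h\|+\langle e^*,\xi\rangle+c\|\xi\|^2.$$

In general, define the l.s.c. function $V\colon E\to[0,\infty]$ by

$$V(e):=\lim_{\tau\downarrow0}\ \inf\{\eta d(w,w_1)\mid\|G(w)-e\|<\tau\}.$$

Then $V(G(w))\le\eta d(w,w_1)$ and $V(e_1)=0$. By (4.3), $e_1$ minimizes $\|\cdot-h\|+V$. All subgradients of $\|\cdot-h\|$ near $e_1$ have norm one. Hence (F2) gives $e$ and $e^*$ with

$$\|e\|\le3\eta^2\le\eta,\qquad V(e)\le\eta^2,\qquad-e^*\in\widehat\partial V(e),\qquad\tfrac12\le\|e^*\|\le2.$$

Fix $c\ge7/\eta$ so large that

$$V(e+\xi)-V(e)+\langle e^*,\xi\rangle\ge-\eta\|\xi\|-\tfrac c2\|\xi\|^2\quad\text{for all }\xi\in E. \tag{4.4}$$

Such a $c$ exists. On a small ball, (4.4) follows from the definition of $\widehat\partial V(e)$, and off that ball its left side is at least $-\eta^2-2\|\xi\|$.

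Now consider the l.s.c. function

$$f(w):=\eta d(w,w_1)-V(e)+\langle e^*,G(w)-e\rangle+c\|G(w)-e\|^2.$$

The definition of $V(e)$ gives $\inf f\le0$, while (4.4) gives

$$f(w)\ge\tfrac c2\|G(w)-e\|^2-\eta\|G(w)-e\|.$$

By (F1), there is $\hat w$ with $f(\hat w)\le\eta^2/c$ that minimizes $f+\eta d(\cdot,\hat w)$. Since $d(w,w_1)\le d(\hat w,w_1)+d(w,\hat w)$, this point also minimizes (4.2).

The number $\beta:=c\|G(\hat w)-e\|$ satisfies $\beta^2/2-\eta\beta\le\eta^2$, so $\beta\le3\eta$. Consequently $\|G(\hat w)\|\le\eta+\beta/c\le\varepsilon$ and

$$\eta d(\hat w,w_1)\le f(\hat w)+V(e)+2\beta/c\le2\eta^2.$$

Thus $d(\hat w,\bar w)\le3\eta$, which completes (4.1). $\triangle$

We now apply the lemma to $(P)$, with the global data of Section 2. Put $S:=\mathbb R_+^{m+1}\times\{0\}^r$, with coordinates indexed by $0,\dots,m+r$. Let $\mathcal W$ consist of all

$$w=(y,v,z,s)\in L^2(T;X)\times L^1(T;X)\times X\times S$$

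such that

$$(y(t),v(t))\in\operatorname{gph}F\ \text{ a.e.},\qquad\|v-\dot{\bar x}\|_1\le\kappa,\qquad\|y-x_v\|_2\le1. \tag{4.5}$$

Here $y$ stands in for the state, $z$ stands in for the endpoint, and $s$ is a slack vector. Equip $\mathcal W$ with the metric

$$d(w,w'):=\|y-y'\|_1+\|v-v'\|_1+\|z-z'\|+|s-s'|.$$

This space is complete, by the closedness of $\operatorname{gph}F$ and Fatou's lemma. Its reference point is $\bar w:=(\bar x,\dot{\bar x},\bar x(b),\bar s)$, where $\bar s_0:=0$ and $\bar s_i:=-\varphi_i(\bar x(b))$ for $i\ge1$.

Let $E:=\mathbb R^{m+r+1}\times X\times L^2(T;X)$, normed as an $\ell_2$-sum. By (F4), $E$ is Asplund. Each element of $E^*$ can be written uniquely as $(\lambda,p(b),-\dot p)$ with $\lambda\in\mathbb R^{m+r+1}$ and $p\in W^{1,2}(T;X^*)$.

**Theorem 4.2 (approximate pointwise minimum conditions).** *Let $X$ be Asplund, and let $\bar x$ be an intermediate local minimizer under* (H1)–(H3), *with the data made global as in Section 2. For every $\varepsilon>0$ there are $\hat w=(\hat y,\hat v,\hat z,\hat s)\in\mathcal W$, $e^*=(\lambda,p(b),-\dot p)\in E^*$, $c>0$, and a nonnegative $\rho\in L^2(T)$ with*

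$$d(\hat w,\bar w)\le\varepsilon,\qquad\|\rho\|_2\le\varepsilon,\qquad\tfrac12\le\|e^*\|\le2,$$

*for which the following hold.*

(i) *The pair $(\hat z,\hat s)$ locally minimizes over $X\times S$ the function*

$$\Phi(z,s):=\sum_{i=0}^{m+r}\lambda_i(\varphi_i(z)+s_i)+\langle p(b),z\rangle+\varepsilon\big(\|z-\hat z\|+|s-\hat s|\big).$$

(ii) *For a.e. $t$, the pair $(\hat y(t),\hat v(t))$ minimizes over $(y,v)\in\operatorname{gph}F$ the function*

$$\begin{aligned}\Lambda(t,y,v):={}&\lambda_0\vartheta(y,v)-\langle\dot p(t),y\rangle-\langle p(t),v\rangle\\&+\rho(t)\big(\|y-\hat y(t)\|+\|v-\hat v(t)\|\big)+2c\|y-\hat y(t)\|^2.\end{aligned}$$

**Proof.** Define $G\colon\mathcal W\to E$ by $G(w):=(g(w),\,z-x_v(b),\,y-x_v)$, where

$$g_0(w):=\varphi_0(z)+s_0+\int_a^b\vartheta(y,v)\,dt-J[\bar x],\qquad g_i(w):=\varphi_i(z)+s_i\quad(i\ge1).$$

The mapping $w\mapsto G(w)-(0,0,y)$ is Lipschitzian on $\mathcal W$, say with constant $K$. The components $y$ are bounded in $L^2$, and bounded functions are dense in $L^2(T;X^*)$. Thus $L^1$ convergence of these components implies weak $L^2$ convergence, and $G$ is continuous for the weak topology of $E$.

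Clearly $G(\bar w)=0$. If $G(w)=((-\tau,0,\dots,0),0,0)$ with $\tau>0$, then $x_v$ is feasible and $J[x_v]\le J[\bar x]-\tau$, contrary to (2.1). Hence $0\notin\operatorname{int}G(\mathcal W)$.

Apply Lemma 4.1 with a tolerance $\eta<\min\{1,\kappa\}$ so small that $\sigma:=(4K+1)\eta$ satisfies $\sigma\le\varepsilon$ and $\sigma\sqrt{b-a}+2\eta\le\varepsilon$. Write $e^*=(\lambda,p(b),-\dot p)$. Integration by parts shows that, up to a constant, $\langle e^*,G(w)\rangle$ equals

$$\sum_{i=0}^{m+r}\lambda_i(\varphi_i(z)+s_i)+\langle p(b),z\rangle+\int_a^b\big[\lambda_0\vartheta(y,v)-\langle\dot p,y\rangle-\langle p,v\rangle\big]\,dt. \tag{4.6}$$

To estimate the quadratic term in (4.2), put $\zeta:=G(\hat w)-e$, denote its $L^2$ component by $\xi$, and write $d:=d(w,\hat w)$. Then

$$\|G(w)-e\|\le\|\zeta+(0,0,y-\hat y)\|+Kd.$$

Squaring and using $2Kd\|y-\hat y\|_2\le K^2d^2+\|y-\hat y\|_2^2$, we get

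$$\|G(w)-e\|^2-\|\zeta\|^2\le2\int_a^b\big(\|\xi\|\,\|y-\hat y\|+\|y-\hat y\|^2\big)\,dt+2Kd\,\big(\|\zeta\|+Kd\big). \tag{4.7}$$

Since $c\|\zeta\|\le\eta$, the last term multiplied by $c$ is at most $4K\eta d$ whenever $cKd\le\eta$. Set $\rho(t):=\sigma+2c\|\xi(t)\|$, so that $\|\rho\|_2\le\varepsilon$. By (4.2), (4.6), and (4.7), the point $\hat w$ is a local minimizer on $\mathcal W$ of

$$\Phi(z,s)+\int_a^b\Lambda(t,y(t),v(t))\,dt.$$

Varying only $(z,s)$ proves (i).

For (ii), fix a point $(y,v)\in\operatorname{gph}F$. Both inequalities in (4.5) are strict at $\hat w$, by (4.1). So replacing $(\hat y,\hat v)$ by the constant $(y,v)$ on any set of sufficiently small measure gives a point of $\mathcal W$ close to $\hat w$. It follows that

$$\Lambda(t,y,v)\ge\Lambda(t,\hat y(t),\hat v(t))\quad\text{a.e.} \tag{4.8}$$

It remains to choose the null set independently of $(y,v)$. Both sides of (4.8) are continuous functions of $\omega(t):=(\hat y,\hat v,p,\dot p,\rho)(t)$. Hence (4.8) holds whenever $\omega(t)$ belongs to the essential range of $\omega$. This is the case for a.e. $t$, because $\omega$ is measurable and essentially separably valued. $\triangle$

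## 5 Euler-Lagrange and Maximum Conditions for Intermediate Minimizers

**Theorem 5.1 (necessary conditions for intermediate local minimizers).** *Let $X$ and $X^*$ be Asplund, and let $\bar x$ be an intermediate local minimizer for $(P)$ under* (H1)–(H3). *Then there are $0\ne\lambda=(\lambda_0,\dots,\lambda_{m+r})$ and $p\in W^{1,2}(T;X^*)$ that satisfy the following, where $L:=\lambda_0\vartheta+\delta(\cdot;\operatorname{gph}F)$:*

*—the sign and complementary slackness conditions*

$$\lambda_i\ge0\quad(i=0,\dots,m),\qquad\lambda_i\varphi_i(\bar x(b))=0\quad(i=1,\dots,m); \tag{5.1}$$

*—the Euler-Lagrange inclusion*

$$\dot p(t)\in\operatorname{clco}\{u\in X^*\mid(u,p(t))\in\partial L(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}; \tag{5.2}$$

*—the maximum condition*

$$\langle p(t),\dot{\bar x}(t)\rangle-\lambda_0\vartheta(\bar x(t),\dot{\bar x}(t))=\max_{v\in F(\bar x(t))}\big\{\langle p(t),v\rangle-\lambda_0\vartheta(\bar x(t),v)\big\}\quad\text{a.e.}; \tag{5.3}$$

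*—the transversality inclusion*

$$-p(b)\in\partial\Big(\sum_{i=0}^{m+r}\lambda_i\varphi_i\Big)(\bar x(b)). \tag{5.4}$$

*If $\dim X<\infty$, the closure in* (5.2) *can be omitted.*

**Proof.** Apply Theorem 4.2 with $\varepsilon_k=2^{-k}$. Denote the resulting objects by $(y_k,v_k,z_k,s^k)$, $e_k^*=(\lambda^k,p_k(b),-\dot p_k)$, and $\rho_k$. Since the tolerances are summable, $\sum_k\rho_k\in L^2(T)$ and

$$y_k(t)\to\bar x(t),\qquad v_k(t)\to\dot{\bar x}(t),\qquad\rho_k(t)\to0\quad\text{a.e.} \tag{5.5}$$

By (F4), we may pass to a subsequence along which $e_k^*\to(\lambda,p(b),-\dot p)$ weak\*. Then $\lambda^k\to\lambda$. The arcs $p_k(t)=p_k(b)-\int_t^b\dot p_k\,d\tau$ are uniformly bounded and converge weak\* to $p(t)$ for every $t$.

*Nontriviality.* For a unit vector $h\in X$ and $\tau>0$, choose $v\in F(y_k(t)+\tau h)$ with $\|v-v_k(t)\|\le\ell\tau$. Test assertion (ii) of Theorem 4.2 at $(y_k(t)+\tau h,v)$, divide by $\tau$, and let $\tau\downarrow0$. Taking the supremum over $h$ gives

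$$\|\dot p_k(t)\|\le\ell\|p_k(t)\|+(1+\ell)\big(\ell|\lambda_0^k|+\rho_k(t)\big)\quad\text{a.e.} \tag{5.6}$$

Varying $z$ in assertion (i) gives $\|p_k(b)\|\le\ell\sum_i|\lambda_i^k|+\varepsilon_k$. Gronwall's inequality now bounds $\|p_k\|_\infty$ by a fixed multiple of $|\lambda^k|+\varepsilon_k$, and (5.6) then does the same for $\|\dot p_k\|_2$. Thus

$$\tfrac12\le\|e_k^*\|\le M\big(|\lambda^k|+\varepsilon_k\big)$$

with $M$ independent of $k$. Hence $\lambda\ne0$.

*Endpoint conditions.* For $i\le m$, increasing $s_i$ in (i) gives $\lambda_i^k\ge-\varepsilon_k$. If $1\le i\le m$ and $\varphi_i(\bar x(b))<0$, then $s_i^k>0$ for large $k$, and decreasing $s_i$ gives $\lambda_i^k\le\varepsilon_k$. This proves (5.1). Assertion (i) also gives

$$-p_k(b)\in\widehat\partial_{\nu_k}\Big(\sum_i\lambda_i\varphi_i\Big)(z_k),\qquad\nu_k:=\varepsilon_k+\ell\sum_i|\lambda_i^k-\lambda_i|\to0.$$

Since $z_k\to\bar x(b)$, (F3) yields (5.4).

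*Maximum condition.* Fix $t$ at which (5.5) holds and (ii) holds for all $k$. Given $v\in F(\bar x(t))$, use (H1) to choose $v_k'\in F(y_k(t))$ with $v_k'\to v$. Testing (ii) at $(y_k(t),v_k')$ gives

$$\langle p_k(t),v_k'-v_k(t)\rangle\le\lambda_0^k\big[\vartheta(y_k(t),v_k')-\vartheta(y_k(t),v_k(t))\big]+2\gamma\rho_k(t).$$

Letting $k\to\infty$ proves (5.3).

*Euler-Lagrange inclusion.* For the same $t$, assertion (ii) implies

$$(\dot p_k(t),p_k(t))\in\widehat\partial_{\nu_k(t)}L(y_k(t),v_k(t)),\qquad\nu_k(t):=\rho_k(t)+\ell|\lambda_0^k-\lambda_0|\to0.$$

The function $L$ is continuous on $\operatorname{gph}F$. By (5.5) and (F3), every weak\* limit $u$ of a subsequence of $\{\dot p_k(t)\}$ therefore satisfies $(u,p(t))\in\partial L(\bar x(t),\dot{\bar x}(t))$. By (5.6), the functions $\|\dot p_k\|$ are dominated by a multiple of $1+\sum_j\rho_j$. Lemma 3.1 now gives (5.2), as well as the last assertion of the theorem. $\triangle$

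## 6 Relaxed Minimizers and Normal Compactness

It remains to recover the two theorems of [18]. Let $\widehat\vartheta_F(x,\cdot)$ be the greatest l.s.c. convex minorant of $\vartheta(x,\cdot)+\delta(\cdot;F(x))$, and let $\widehat J$ be (1.1) with the integrand $\widehat\vartheta_F$. A feasible arc $\bar x$ is a *relaxed intermediate local minimizer* if $\widehat J[\bar x]=J[\bar x]$ and $\bar x$ is an intermediate local minimizer of $\widehat J$ subject to $x(a)=x_0$ and (1.3).

The next statement contains [18, Theorem 6.1]. In [18] the subdifferential is defined only for locally Lipschitzian functions, so the notation $\partial\vartheta(\bar x(t),\dot{\bar x}(t))$ presupposes that $\vartheta$ is Lipschitzian around that point. We adopt the same convention. It holds automatically when $\|\dot{\bar x}(t)\|<\gamma$.

**Corollary 6.1 (conditions in separated form).** *Let $X$ and $X^*$ be Asplund, and let $\bar x$ be an intermediate or a relaxed intermediate local minimizer under* (H1)–(H3). *Then there are $\lambda_0,\dots,\lambda_{m+r}\ge0$, not all zero, and an absolutely continuous $p\colon T\to X^*$ that satisfy* (5.1), (5.3), *and*

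$$\dot p(t)\in\operatorname{clco}\big\{u\ \big|\ (u,p(t))\in\lambda_0\partial\vartheta(\bar x(t),\dot{\bar x}(t))+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F)\big\}\quad\text{a.e.}, \tag{6.1}$$

$$-p(b)\in\sum_{i=0}^m\lambda_i\partial\varphi_i(\bar x(b))+\sum_{i=m+1}^{m+r}\lambda_i\big[\partial\varphi_i(\bar x(b))\cup\partial(-\varphi_i)(\bar x(b))\big]. \tag{6.2}$$

*If $\dim X<\infty$, the closure in* (6.1) *can be omitted.*

**Proof.** A relaxed intermediate local minimizer is an intermediate local minimizer, since $J[\bar x]=\widehat J[\bar x]\le\widehat J[x]\le J[x]$ for all nearby feasible $x$. Apply Theorem 5.1, and use the sum rule (F3) in (5.2) and (5.4). For $i>m$ we have $\partial(\lambda_i\varphi_i)=|\lambda_i|\,\partial(\pm\varphi_i)$ with the appropriate sign, so it remains to replace $\lambda_i$ by $|\lambda_i|$. $\triangle$

Theorem 7.1 of [18] asserts in addition that the closure is redundant under its hypotheses. Those hypotheses include compactness of the values of $F$ and the SNC property along $\bar x$. Recall that $F$ is *SNC* at $\bar\omega\in\operatorname{gph}F$ if every weak\* null sequence $\omega_k^*\in\widehat N(\omega_k;\operatorname{gph}F)$, with $\omega_k\to\bar\omega$ in $\operatorname{gph}F$, tends to zero in norm.

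**Proposition 6.2 (compact values and SNC force finite dimension).** *Let $X$ be a separable Asplund space, and let $F$ satisfy* (H1) *with compact values on $U$. If $F$ is SNC at a point $\bar\omega=(x,v)\in\operatorname{gph}F$ with $x\in U$, then $\dim X<\infty$.*

**Proof.** We use the approximate extremal principle [16, Theorem 2.20], which states the following. Let $\Omega_1,\Omega_2$ be closed subsets of an Asplund space that contain $\bar\omega$ and can be made disjoint by arbitrarily small translations. Then for each $\varepsilon>0$ there are points $\omega_j\in\Omega_j\cap(\bar\omega+\varepsilon\mathbb B)$ and a functional $\omega^*$ of norm $1/2$ such that
$$\omega^*\in\widehat N(\omega_1;\Omega_1)+\varepsilon\mathbb B,\qquad-\omega^*\in\widehat N(\omega_2;\Omega_2)+\varepsilon\mathbb B.$$

Using a cutoff equal to $1$ near $x$, as in Section 2, we may assume that $U=X$. Suppose that $\dim X=\infty$, and take increasing finite-dimensional subspaces $Z_k$ with dense union.

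A compact-valued Lipschitzian mapping sends compact sets to compact sets. Hence $F(x+Z_k)+Z_k$ is $\sigma$-compact, and it has empty interior by Baire's theorem. So there are arbitrarily small $h$ with $v+h\notin F(x+Z_k)+Z_k$. For such $h$, the translate of $\bar\omega+Z_k\times Z_k$ by $(0,h)$ misses $\operatorname{gph}F$.

Apply the extremal principle to $\operatorname{gph}F$ and $\bar\omega+Z_k\times Z_k$ with $\varepsilon=1/k$. It gives $\omega_k\to\bar\omega$ in $\operatorname{gph}F$ and $\omega_k^*\in\widehat N(\omega_k;\operatorname{gph}F)$ with

$$\|\omega_k^*\|\to\tfrac12,\qquad\operatorname{dist}\big(\omega_k^*;(Z_k\times Z_k)^\perp\big)\le2/k.$$

Thus $\omega_k^*\to0$ weak\* but not in norm, which contradicts SNC. $\triangle$

**Corollary 6.3 (the Mayer problem without relaxation).** *Let $X$ be reflexive, let $\vartheta=0$, and let $\bar x$ be an intermediate local minimizer under* (H1) *and* (H3). *Then there are $\lambda_0,\dots,\lambda_{m+r}\ge0$, not all zero, and an absolutely continuous $p\colon T\to X^*$ that satisfy* (5.1), (6.2), *and, for a.e. $t$,*

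$$\dot p(t)\in\operatorname{clco}D^*F(\bar x(t),\dot{\bar x}(t))(-p(t)),\qquad\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in F(\bar x(t))}\langle p(t),v\rangle.$$

*If, in addition, $X$ is separable and $F$ is compact-valued on $U$ and SNC at $(\bar x(t),\dot{\bar x}(t))$ for a.e. $t$, then the closure can be omitted.*

**Proof.** The first assertion is Corollary 6.1 with $\vartheta=0$. Under the additional assumptions, Proposition 6.2 gives $\dim X<\infty$, so the last assertion of Corollary 6.1 applies. $\triangle$

Corollary 6.3 gives every conclusion of [18, Theorem 7.1]. The remaining hypotheses of that theorem, namely the Kadec norm, strong coderivative normality, and weak closedness of the graph, are not used.

## References

[1] A. V. Balakrishnan, *On a new computing technique in optimal control*, SIAM J. Control **6** (1968), 149–173.

[2] F. H. Clarke, *The maximum principle under minimal hypotheses*, SIAM J. Control Optim. **14** (1976), 1078–1091.

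[3] F. H. Clarke, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl. **172** (1993), 92–105.

[4] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc. **173** (2005), No. 816.

[5] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, American Mathematical Society, Providence, RI, 1977.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[7] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

[8] J. G. Garrido, P. Pérez-Aros, and E. Vilches, *Integral functionals on nonseparable Banach spaces with applications*, arXiv:2208.00507, 2022.

[9] R. Haydon, *Some more characterizations of Banach spaces containing $\ell_1$*, Math. Proc. Cambridge Philos. Soc. **80** (1976), 269–276.

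[10] A. D. Ioffe, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc. **349** (1997), 2871–2900.

[11] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl. **182** (2019), 285–309.

[12] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[13] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations **4** (1996), 59–87.

[14] B. S. Mordukhovich, *Maximum principle in problems of time optimal control with nonsmooth constraints*, J. Appl. Math. Mech. **40** (1976), 960–969.

[15] B. S. Mordukhovich, *Discrete approximations and refined Euler-Lagrange conditions for nonconvex differential inclusions*, SIAM J. Control Optim. **33** (1995), 882–915.

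[16] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[17] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, II: Applications*, Springer, Berlin, 2006.

[18] B. S. Mordukhovich, *Variational Analysis of Evolution Inclusions*, Research Report 2006 Series #4, Department of Mathematics, Wayne State University, Detroit, 2006.

[19] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[20] R. B. Vinter and H. Zheng, *The extended Euler-Lagrange condition for nonconvex variational problems*, SIAM J. Control Optim. **35** (1997), 56–77.
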